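# On the Hardness of Training Two-State Probabilistic Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Abe and Warmuth that the maximum probability with which a 2-state probabilistic automaton (PA) generates a given string $w$ cannot be approximated in polynomial time within a factor of $2^{|w|^{1-\alpha}}$, for any $\alpha>0$, unless **P** = **NP**. The proof writes down a tour of a graph as a string. The maximum likelihood of this string is *exactly* $C\cdot4^{-b}$, where $C$ is explicit and $b$ is the size of a minimum bisection of the graph. The identity rests on two elementary inequalities, and it also shows directly that 2-state PAs are not polynomially trainable unless **RP** = **NP**. A variant of the construction gives both results for 2-state hidden Markov models (HMMs), answering a question of Abe and Warmuth.

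**Keywords.** Probabilistic automata, hidden Markov models, maximum likelihood, minimum bisection, computational learning theory

## 1. Introduction

We consider the problem of fitting a probabilistic automaton with a prescribed number of states to data. Abe and Warmuth (1992) showed that a moderate sample suffices for this task, but that the computation is intractable already for two states when the alphabet is part of the input. Their central result (Theorem 5.1 of their paper) concerns the *single string maximum likelihood model* (MLM) problem: unless **P** = **NP**, no polynomial time algorithm finds a 2-state PA that generates a given string $w$ with probability within a factor of $2^{|w|^{1-\alpha}}$ of the best possible. We reprove this theorem at full strength, together with its consequence for training (their Corollary 5.1).

The original proof, which is the only one we know of, reduces from 3-SAT and builds on Angluin's (1989) argument for 2-state deterministic automata. Its string has six segments of widely different lengths. These drive a near optimal automaton, in stages, towards a 'canonical' automaton encoding a truth assignment. The distance from the canonical automata is measured by quantities called leak, skew and distortion, and is controlled by a seven-part lemma. The argument fills most of a long section and two appendices.

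We reduce from minimum bisection instead, and let the two states be the two sides of the cut. *Every* automaton defines a cut: put each letter on the side of the state more likely to emit it. One inequality shows that an unbalanced cut is too costly, and another shows that each cut edge costs a factor of 4. Both hold for all automata, so we never have to show that a good automaton is close to a special one. The only complexity result we import is the NP-hardness of maximum cut.

Minimum bisection was used earlier by Arora, Ge and Moitra (2012) to prove that maximum likelihood estimation is NP-hard for topic models with two topics. That is the closest precedent for our choice of problem, although it concerns a collection of documents rather than one string generated by an automaton. From Abe and Warmuth we keep the comparison with a product of letter frequencies, the bound on likelihood by largest row sums, the use of repetition to widen a gap, and the idea of running a training algorithm on an empirical distribution. What we need of these is proved below. A different kind of hardness for HMMs, under cryptographic assumptions, was obtained by Terwijn (2002).

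Section 2 contains the definitions and two standard facts. Section 3 proves the theorem. Section 4, which is not needed for that proof, extends the method to HMMs and so answers the third open problem on hardness listed by Abe and Warmuth. Section 5 mentions some remaining questions.

## 2. Preliminaries

Throughout, the states are 0 and 1, and the finite alphabet $\Sigma$ is part of the input. All initial states and transitions are allowed; Abe and Warmuth call this the *2-state null constraint*.

For a nonnegative matrix $A$, let $s(A)$ be the sum of its entries and $\|A\|$ its largest row sum. Note that $s(AB)$ is the inner product of the column sums of $A$ with the row sums of $B$. We have

$$\|A\|\le s(A),\qquad \|AB\|\le\|A\|\,\|B\|,\qquad s(AB)\le s(A)\,\|B\|\le s(A)\,s(B). \tag{2.1}$$

**Definition 2.1 (2-State PA).** *A stochastic matrix $M$ is a family of nonnegative $2\times2$ matrices $M_z$, $z\in\Sigma$, such that both rows of $\sum_zM_z$ sum to one. The entry $M_z(i,j)$ is the probability, in state $i$, of emitting $z$ and moving to state $j$. For $w=z_1\cdots z_\ell$, put $M_w=M_{z_1}\cdots M_{z_\ell}$. A PA $P$ consists of a stochastic matrix $M$ and an initial distribution $\pi$, and generates $w$ with probability $P(w)=\sum_{i,j}\pi(i)M_w(i,j)$.*

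With the best initial distribution this probability is $M(w):=\|M_w\|$. We write $\mathrm{opt}(w)=\max_MM(w)$.

**Definition 2.2 (Approximate Single String MLM Problem).** *An algorithm approximates the single string MLM problem within a factor $R$ if, given $\Sigma$ and $w$, it outputs[1] a stochastic matrix $M$ with $M(w)\ge\mathrm{opt}(w)/R$.*

**Definition 2.3 (Polynomial Trainability).** *Let $d_{KL}(D,P)=\sum_wD(w)\log_2(D(w)/P(w))$. The 2-state PAs are polynomially trainable if there is a randomized polynomial time algorithm with the following property. Given independent examples from any distribution $D$ on $\Sigma^\ell$, whose number exceeds a fixed polynomial in $1/\epsilon$, $1/\delta$, $\ell$ and $|\Sigma|$, it outputs a 2-state PA $Q$ which, with probability at least $1-\delta$, satisfies $d_{KL}(D,Q)\le\min_Pd_{KL}(D,P)+\epsilon$.*

**Lemma 2.1.** *Let $a_1,\dots,a_h$ be positive integers with sum $a$, and let $p_1,\dots,p_h\ge0$ have sum at most $c$. Then $\prod_ip_i^{a_i}\le\prod_i(ca_i/a)^{a_i}$.*

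**Proof of Lemma 2.1.** Apply the inequality of arithmetic and geometric means to the list containing $a_i$ copies of $p_i/a_i$ for each $i$. □

A *bisection* of a graph $G=(V,E)$ is a map $\sigma:V\to\{0,1\}$ taking each value $|V|/2$ times. It *cuts* the edge $uv$ if $\sigma(u)\ne\sigma(v)$. Let $b(G)$ be the least number of edges cut by a bisection.

**Lemma 2.2 (Garey, Johnson & Stockmeyer, 1976).** *Given an integer $\beta$ and a connected simple graph $G$ with an even number of vertices, it is NP-hard to decide whether $b(G)\le\beta$.*

**Proof of Lemma 2.2.** The cited paper shows that deciding whether a simple graph $H$ has a cut with at least a given number of edges is NP-complete. If $H$ has $h$ vertices, add $h$ isolated vertices and let $G$ be the complement of the result. Then $G$ is connected. Every cut of $H$ extends to a bisection, so $b(G)$ is $h^2$ minus the size of a maximum cut of $H$. □

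## 3. Hardness of training 2-state probabilistic automata

**Theorem 3.1 (Abe & Warmuth, 1992).** *Let $\alpha>0$. Unless **P** = **NP**, no algorithm running in time polynomial in $|\Sigma|$ and $|w|$ approximates the single string MLM problem for 2-state PAs within a factor of $2^{|w|^{1-\alpha}}$.*

**Corollary 3.1 (Abe & Warmuth, 1992).** *If the 2-state PAs are polynomially trainable, then **RP** = **NP**.*

We first describe the string and state the key lemma. We then deduce the two results from it, and finally prove the lemma.

Let $G=(V,E)$ be a connected simple graph with an even number $n\ge2$ of vertices and with $m$ edges. Put $K=4nm$ and $N=nK$. By depth-first search, find a closed walk

$$v_0,\ e_1,\ v_1,\ e_2,\ \dots,\ e_{2m},\ v_{2m}=v_0 \tag{3.1}$$

that traverses every edge exactly once in each direction. The alphabet is $V\cup E$. The string records the walk, lingering at each vertex:

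$$x=e_1v_1^{k_1}\;e_2v_2^{k_2}\cdots e_{2m}v_{2m}^{k_{2m}}.$$

Choose the exponents $k_t\ge2$ so that, for every vertex $v$, the $\deg v$ blocks $e_tv_t^{k_t}$ with $v_t=v$ have total length $K$. This is possible since $1\le\deg v\le m$ and $K\ge3m$. Thus $|x|=N$, every edge occurs twice in $x$, and every vertex $v$ occurs $K-\deg v$ times.

For this string, or any other string $x$ of length $N$, let $\#z$ count the occurrences of the letter $z$, and define

$$C(x)=\prod_z\left(\frac{2\,\#z}{N}\right)^{\#z}.$$

**Lemma 3.1.** *For every integer $r\ge1$, $\ \mathrm{opt}(x^r)=\big(C(x)\,4^{-b(G)}\big)^r$.*

**Proof of Theorem 3.1 given Lemma 3.1.** Take an instance $(G,\beta)$ of the problem in Lemma 2.2. Since $1\le b(G)\le m$, we may assume $1\le\beta<m$. Put $\tau=C(x)4^{-\beta}$. For every $r\ge1$,

$$\mathrm{opt}(x^r)\ge\tau^r\ \text{ if }b(G)\le\beta,\qquad \mathrm{opt}(x^r)\le(\tau/4)^r\ \text{ if }b(G)>\beta. \tag{3.2}$$

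Fix an integer $d\ge1/\alpha$, and let $r=N^{d-1}$ and $w=x^r$. Then $|w|=N^d$ and $|w|^{1-\alpha}\le r$. Hence the output $M$ of an approximation algorithm on $w$ satisfies $M(w)\ge(\tau/2)^r$ if and only if $b(G)\le\beta$. This inequality can be tested in polynomial time by exact rational arithmetic. □

**Proof of Corollary 3.1 given Lemma 3.1.** Let $D$ be concentrated on $x$, so that $d_{KL}(D,P)=\log_2(1/P(x))$. Give the training algorithm enough copies of $x$ for $\epsilon=1$ and $\delta=1/2$. With probability at least $1/2$ its output satisfies $Q(x)\ge\mathrm{opt}(x)/2$. Accept if $Q(x)\ge\tau/2$. By (3.2) with $r=1$, we accept with probability at least $1/2$ when $b(G)\le\beta$, and never otherwise. This places an NP-hard problem in **RP**. □

We turn to the two inequalities behind Lemma 3.1. Given a stochastic matrix $M$, define the *side* $\sigma(z)\in\{0,1\}$ of a letter $z$ to be the index of a row of $M_z$ whose sum is $\|M_z\|$, breaking ties arbitrarily. The first inequality gives the cost of imbalance.

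**Lemma 3.2.** *Let $x$ be any string of length $N$. Suppose that the letters of sides 0 and 1 occupy $N_0=(1+\gamma)N/2$ and $N_1=(1-\gamma)N/2$ of its positions. Then $M(x)\le C(x)\exp(-N\gamma^2/2)$.*

**Proof of Lemma 3.2.** The probabilities out of state $i$ sum to one, so $\sum_{z:\sigma(z)=i}\|M_z\|\le1$. By (2.1), and by Lemma 2.1 applied to each side separately,

$$M(x)\le\prod_z\|M_z\|^{\#z}\le\prod_z\left(\frac{\#z}{N_{\sigma(z)}}\right)^{\#z}=C(x)\exp(-N\phi(\gamma)/2),$$

where $\phi(\gamma)=(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)$ and $0\ln0=0$. Since $\phi(0)=\phi'(0)=0$ and $\phi''(\gamma)=2/(1-\gamma^2)\ge2$, we have $\phi(\gamma)\ge\gamma^2$. □

The second inequality gives the cost of a cut edge. If $u$ and $v$ prefer different states, then a letter $e$ that must lead into both has to divide its probability between those states.

**Lemma 3.3.** *If $e,u,v$ are letters and $\sigma(u)\ne\sigma(v)$, then*

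$$s(M_{euu})\,s(M_{evv})\le\tfrac14\,s(M_e)^2s(M_u)^2s(M_v)^2 .$$

**Proof of Lemma 3.3.** The claim is trivial if one of $M_e,M_u,M_v$ is zero. Otherwise, by homogeneity, rescale each of them to have entry sum 1. Name the states so that the column sums of $M_e$ are $(c,1-c)$ with $c\ge1/2$. Then name $u$ and $v$ so that $\sigma(v)=1$. The row sums of $M_v$ are therefore $(1-q,q)$ with $q=\|M_v\|$. Since $s(M_eM_u)$ is a weighted average of $c$ and $1-c$, (2.1) gives

$$s(M_{euu})\le s(M_eM_u)\le c.$$

It also gives

$$s(M_{evv})\le s(M_eM_v)\,q=\big(c(1-q)+(1-c)q\big)\,q\le\big(c(1-q)+(1-c)\big)\,q=(1-cq)\,q.$$

The product of the two bounds is $cq(1-cq)\le1/4$. □

**Proof of Lemma 3.1.** Write $b=b(G)$.

*Lower bound.* Let $\sigma$ be a bisection cutting $b$ edges. Read $x$ along the following closed path of states: the letter $e_t$ moves from $\sigma(v_{t-1})$ to $\sigma(v_t)$, and a vertex letter $v$ stays at $\sigma(v)$. Each vertex $v$ accounts for $K$ steps out of state $\sigma(v)$, namely its $K-\deg v$ occurrences and the $\deg v$ departures of the walk from $v$. So exactly $N/2$ steps start in each state. We therefore obtain a stochastic matrix by giving every labeled transition $2/N$ times the number of its uses.

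A letter $z$ other than a cut edge always uses the same transition, which gets probability $2\,\#z/N$. A cut edge uses two transitions once each, and each gets half that value. The path thus has probability $C(x)4^{-b}$. Since it is closed, it can be followed $r$ times.

*Upper bound.* Let $M$ be any stochastic matrix, and now let $\sigma$ give the sides of the letters under $M$. By (2.1), $M(x^r)\le M(x)^r$, so it suffices to show $M(x)\le C(x)4^{-b}$.

Suppose first that $\sigma$ does not bisect $V$. Then one side contains at least $n/2+1$ vertices, and these occupy at least $(n/2+1)K-2m\ge(N+K)/2$ positions of $x$. Lemma 3.2 applies with $|\gamma|\ge1/n$. As $N=4n^2m$, it yields

$$M(x)\le C(x)\exp(-2m)\le C(x)\,4^{-b}.$$

Suppose next that $\sigma$ bisects $V$, so that it cuts at least $b$ edges. For each cut edge $e=uv$, the string $x$ contains the substrings $euu$ and $evv$. They begin different blocks, so all these substrings are disjoint. Split $x$ into these substrings and single letters. By (2.1) and Lemma 3.3,

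$$M(x)\le s(M_x)\le4^{-b}\prod_zs(M_z)^{\#z}\le4^{-b}\,C(x),$$

where the last step is Lemma 2.1 with $\sum_zs(M_z)=2$. □

This completes the proofs of Theorem 3.1 and Corollary 3.1.

## 4. Application to 2-state hidden Markov models

**Definition 4.1 (2-State HMM).** *A 2-state HMM is a 2-state PA with $M_z(i,j)=L(i,z)\,T(i,j)$, where for each state $i$, $L(i,\cdot)$ is a distribution on letters and $T(i,\cdot)$ is a distribution on states.*

In this section both the optimum and the output of an algorithm range over HMMs only. Hardness for this smaller class does not follow from Theorem 3.1.

**Theorem 4.1.** *Theorem 3.1 and Corollary 3.1 remain true with 2-state HMMs in place of 2-state PAs.*

We use the same walk without its edge letters. A cut edge is now paid for by two changes of state.

**Proof of Theorem 4.1.** Let $(G,\beta)$ be as before, with $1\le\beta<m$. It suffices to compute in polynomial time a string $x$ and a rational $\tau>0$ satisfying (3.2), since the two deductions in Section 3 used nothing else.

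Let $k$ be the least positive integer with $2^k\ge(4n^2mk)^{2m}$. Then $k\ge8m$ and $k=O(m\log(nm))$. This time put $K=4nmk$ and $N=nK$, so that $N\ge16mk$ and $2^k\ge N^{2m}$. From the walk (3.1) form

$$x=v_0^{k_0}v_1^{k_1}\cdots v_{2m}^{k_{2m}},$$

choosing the $k_t\ge k$ so that every vertex occurs exactly $K$ times. This is possible because a vertex appears at most $m+1$ times in (3.1). Then $|x|=N$ and $C(x)=(2/n)^N$.

The function $g(p)=p^\beta(1-p)^{N/2}$ attains its maximum $g_*$ on $[0,1]$ at $p_*=\beta/(\beta+N/2)$. Put $\tau=C(x)g_*^2$. Since $g_*\ge g(1/N)\ge N^{-\beta}/2$, we have

$$2^{-k}\le N^{-2\beta-2}\le g_*^2/8. \tag{4.1}$$

*Suppose that $b=b(G)\le\beta$.* Take a bisection $\sigma$ cutting $b$ edges. Let each state emit the vertices of its side uniformly, and change state with probability $p_*$. Consider the closed path that emits every $v$ from $\sigma(v)$. It takes $N/2$ steps out of each state, $b$ of which change the state. Its probability is $C(x)\big(p_*^{\,b}(1-p_*)^{N/2-b}\big)^2\ge\tau$. Hence $\mathrm{opt}(x^r)\ge\tau^r$.

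*Suppose that $b(G)>\beta$.* By (2.1) it suffices to show $P(x)\le\tau/4$ for every HMM $P$. The side $\sigma(v)$ is now a state $i$ maximizing $L(i,v)$. If $\sigma$ is not a bisection, then Lemma 3.2 with $|\gamma|\ge2/n$, together with (4.1), gives $P(x)\le C(x)\exp(-8mk)\le\tau/8$. So assume that $\sigma$ is a bisection.

Let $s_v=L(0,v)+L(1,v)$. We may assume that every $s_v$ is positive, since otherwise $P(x)=0$. Write $x_j$ for the $j$-th letter of $x$, and define two probability distributions on sequences $\rho\in\{0,1\}^N$. Let $\mu(\rho)$ be the probability that $\rho$ lists the first $N$ hidden states, and let $\nu(\rho)=\prod_jL(\rho_j,x_j)/s_{x_j}$. By Lemma 2.1,

$$P(x)=\Big(\prod_vs_v^K\Big)\sum_\rho\mu(\rho)\nu(\rho)\le C(x)\sum_\rho\mu(\rho)\nu(\rho). \tag{4.2}$$

Call $\rho$ *far* if it differs from $\rho^*=(\sigma(x_1),\dots,\sigma(x_N))$ in at least $k$ positions, and *near* otherwise. Each difference contributes a factor of at most $1/2$ to $\nu(\rho)$, so $\nu(\rho)\le2^{-k}$ for far $\rho$.

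A near $\rho$ agrees with $\rho^*$ somewhere in every run $v_t^{k_t}$, so it has $\sigma(v_0),\dots,\sigma(v_{2m})$ as a subsequence. It therefore changes state at least $\beta+1$ times in each direction. Moreover, for each state $i$, the sequence $\rho^*$ has at least $N/2-m-1$ steps from $i$ to $i$. Fewer than $2k$ of these are altered in $\rho$, so at least $N/2-3k$ remain. Hence

$$\mu(\rho)\le f(T(0,1))\,f(T(1,0)),\qquad\text{where } f(p)=p^{\beta+1}(1-p)^{N/2-3k}.$$

The maximum of $f$ occurs at $p=(\beta+1)/(\beta+1+N/2-3k)\le1/(4k)$. At that point $(1-p)^{3k}\ge1-3kp\ge1/4$, so $f(p)\le4p\,g(p)\le g_*/k\le g_*/3$. Thus $\mu(\rho)\le g_*^2/9$ for near $\rho$.

Since $\mu$ and $\nu$ each sum to one, (4.1) and (4.2) give

$$P(x)\le C(x)\big(2^{-k}+g_*^2/9\big)\le\tau/8+\tau/9<\tau/4.$$

This establishes (3.2). □

## 5. Concluding remarks

The proof of Theorem 3.1 draws its hardness from the stochastic condition itself. Each state has one unit of probability to spend, which forces the cut to be balanced. An edge letter that serves both states must divide its share, which makes the likelihood count the cut edges.

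Two questions raised by Abe and Warmuth are not settled here. The first is whether the factor in Theorem 3.1 can be raised to $2^{(1-\alpha)|w|}$. Our reduction gains a factor of 4 for every $N$ letters, where $N$ grows with the graph, so it does not give a gap exponential in $|w|$. The second is the complexity of training the forward-only chains used in speech recognition. Our constructions rely on returning to both states many times.

## Notes

1. As usual, output probabilities are rational numbers written in binary. By (3.2), it is equally hard to approximate just the number $\mathrm{opt}(w)$ within the stated factor.

## References

Abe, N., & Warmuth, M.K. (1992). On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning, 9*, 205–260.

Angluin, D. (1989). *Minimum consistent 2-state DFA problem is NP-complete.* Unpublished manuscript, as cited by Abe and Warmuth (1992).

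Arora, S., Ge, R., & Moitra, A. (2012). Learning topic models: Going beyond SVD. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science.* Full version: arXiv:1204.1956, Section 6.

Garey, M.R., Johnson, D.S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*, 237–267.

Terwijn, S.A. (2002). On the learnability of hidden Markov models. In *Grammatical Inference: Algorithms and Applications (ICGI 2002)*, Lecture Notes in Computer Science 2484. Springer.
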